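# Best Ordinal, Worst Efficient: Ranking Incentive-Compatible Allocation Rules in Large Logit Markets

Claude

*Autonomous unpublished manuscript*

We compare rules for allocating services without money that hand out the same amount of each service. There is a continuum of agents with multinomial-logit utilities, and the number of services, their mean utilities, and the amounts are arbitrary. We show that the lottery-plus-cutoff rule of Ashlagi and Shi is extremal in two opposite ways. Among incentive-compatible rules that use only rankings, it is the unique maximizer of average utility. Among incentive-compatible rules that are ordinally efficient and may use preference intensities, it is the unique minimizer. Neither statement holds for general priors.

We apply this to a large logit school choice market with no priorities and enough seats in total. Every equilibrium of the Boston mechanism, and every Hylland–Zeckhauser equilibrium, gives at least the average utility of deferred acceptance with a single lottery. The gain is strict whenever deferred acceptance has two different binding cutoffs. The main tool is a martingale coupling between two logit markets.

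*Keywords:* market design; assignment; school choice; multinomial logit; ordinal efficiency; Boston mechanism

## 1. Introduction

A city that assigns school seats without money decides how many seats of each school go to each neighborhood. It also decides how those seats are divided among the neighborhood's families. The first decision fixes enrollment and busing costs. The second determines how well seats are matched to private tastes. This paper is about the second.

Ashlagi and Shi (2016) call a mechanism *valid* if it is incentive compatible and efficient within each publicly observed type of agent. In a large market with full support, valid cardinal rules are competitive equilibria with equal incomes (CEEI). Valid ordinal rules are *lottery-plus-cutoff*: each agent draws one lottery number and takes her favorite among the services whose cutoffs she meets.

These characterizations do not rank the rules. Efficiency is a constraint on the planner, and an inefficient rule might give higher average utility. Moreover, lottery-plus-cutoff is generally not a valid cardinal rule, so the cardinal class need not do as well as the ordinal one. We therefore ask: *among the incentive-compatible rules that use the same seats, where does lottery-plus-cutoff stand?*

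For general priors, it can lose to an inefficient ordinal rule and beat CEEI in the same market (§4.1). For logit priors, the model that Ashlagi and Shi fit to Boston, we prove that at equal seat usage the incentive-compatible rules are ordered by average utility as follows:

$$\text{every ordinal rule}\ \le\ \text{lottery-plus-cutoff}\ \le\ \text{every ordinally efficient rule}.$$

Each inequality is strict unless the two rules coincide.

The first inequality says that the efficiency requirement costs an ordinal planner nothing. The second is our main result. It says that any incentive-compatible use of preference intensities helps, provided that it preserves ordinal efficiency. The rule does not have to be optimized, and it may be the equilibrium outcome of a manipulable mechanism. This allows us to rank the Boston mechanism above deferred acceptance, in a large logit market without priorities, without solving for its equilibria.

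### 1.1. Related Literature

Three lines of work are closest. The first optimizes over ordinal mechanisms. Ashlagi and Shi (2016, Theorem 3) show that, under logit, optimal random menus are nested. Shi (2022) develops the menu approach for priority-based mechanisms, and Allman et al. (2023) compare common and independent lotteries under logit. Our ordinal result also covers rules that are not random menus, such as giving each agent one of her top two choices at random. Ma (2023) shows that menus are optimal among all incentive-compatible ordinal rules for a seller with fixed prices, under logit and more general choice models. We borrow his reduction to monotone stopping rules. His objective depends only on how much of each item is allocated, which is what we hold fixed.

The second line compares cardinal and ordinal mechanisms. Hylland and Zeckhauser (1979) introduce CEEI for assignment. Pycia (2014) and Ashlagi and Shi (2016) give examples in which ordinal rules lose heavily. Miralles (2012), Hafalir and Miralles (2015), and Tokarski (2026) give conditions under which CEEI or a related rule is optimal. We identify the worst ordinally efficient rule, which gives a lower bound for the whole class.

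The third line compares the Boston mechanism with deferred acceptance. With complete information and strict priorities, the comparison favors deferred acceptance (Ergin and Sönmez 2006). The theoretical rankings in favor of the Boston mechanism that we know assume a common ranking of schools (Abdulkadiroğlu et al. 2011, Troyan 2012), a symmetric environment (Featherstone and Niederle 2016), or two schools (Akyol et al. 2023). We allow any number of schools, with unequal qualities and capacities, and all rankings occur. In exchange, we assume logit tastes and compare only average utility, whereas some of those papers obtain interim dominance.

Stable laws are a classical way to build dependent Gumbel variables (Cardell 1997, Fougères et al. 2009). Passing exponential clocks through an inverse subordinator is the Lévy-frailty construction of Mai and Scherer (2009), and Lacaux and Samorodnitsky (2016) relate stable subordinators to time changes of extremal processes. We use this construction as a martingale coupling along which incentive constraints can be averaged.

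## 2. The Large-Market Environment

We adopt the environment of Ashlagi and Shi and treat one type at a time. A unit mass of agents must each receive one service from $S=\{1,\dots,n\}$. An outside option counts as a service. Let $\Delta$ be the set of lotteries over $S$. The prior is *logit* if $u_s=\bar u_s+\beta\epsilon_s$, where $\beta>0$ and the $\epsilon_s$ are independent standard Gumbel variables.

An *allocation rule* is a measurable map $x:\mathbb R^n\to\Delta$. Rules that agree almost surely are identified. The *usage* and *welfare* of $x$ are

$$q(x)=\mathbb E[x(u)],\qquad v(x)=\mathbb E[u\cdot x(u)].$$

**Definition 1.** A rule $x$ is

- *incentive compatible* if $u\cdot x(u)\ge u\cdot x(u')$ for all $u,u'$;
- *ordinal* if $x(u)$ depends only on the ranking induced by $u$, whenever $u$ has no ties;
- *ordinally efficient* if there is no different rule $x'$ with the same usage such that, almost surely, $x'(u)$ first-order stochastically dominates $x(u)$ for the ranking of $u$.

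A rule is *Pareto efficient* if no rule with the same usage makes almost all agents weakly better off and a positive mass strictly better off. This implies ordinal efficiency.

A *CEEI* posts prices $\pi_s\in[0,\infty]$ and gives each agent a best lottery costing at most one. A *lottery-plus-cutoff* rule posts cutoffs $a_s\in[0,1]$ with $\max_s a_s=1$. Each agent draws a uniform number and takes her favorite among the services whose cutoffs exceed it. Equivalently, she chooses from a menu drawn from a nested family.

Let $p_s\propto e^{\bar u_s/\beta}$ be the share of agents whose first choice is $s$, and let $p(M)=\sum_{s\in M}p_s$. After a common affine change of utilities, we may write

$$u_s=-\log T_s-\gamma, \tag{1}$$

where $\gamma$ is Euler's constant and the *clocks* $T_s$ are independent exponentials with rates $p_s$. Welfare is then measured in units of $\beta$. An agent who is offered menu $M$ picks $s\in M$ with probability $p_s/p(M)$, and her expected utility is $\log p(M)$. For any labeling of the services, put $P_k=p_1+\dots+p_k$ and $P_0=0$.

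**Lemma 1.** *Under a logit prior, each $q\in\Delta$ is the usage of exactly one lottery-plus-cutoff rule. If the services are labeled so that $r_s=q_s/p_s$ is nonincreasing, and $r_{n+1}=0$, its welfare is*

$$L(q)=\sum_{k=1}^n (r_k-r_{k+1})\,P_k\log P_k. \tag{2}$$

*Proof.* Offering menu $M$ with probability $\mu(M)$ gives $r_s=\sum_{M\ni s}\mu(M)/p(M)$. If the menus are nested, they must be upper level sets of $r$, and $\mu(\{1,\dots,k\})=(r_k-r_{k+1})P_k$. These numbers are nonnegative and sum to $\sum_s r_sp_s=1$. □

With each labeling we associate the *costs*

$$c_k=\frac{P_k\log P_k-P_{k-1}\log P_{k-1}}{p_k}, \tag{3}$$

where $0\log 0=0$. Summation by parts gives $L(q)=q\cdot c$ whenever $q_s/p_s$ is nonincreasing.

The cost $c_k$ is the average of the increasing function $1+\log t$ over $[P_{k-1},P_k]$. Hence the costs increase with $k$, and every nonempty menu satisfies

$$\bar c(M):=\frac1{p(M)}\sum_{s\in M}p_sc_s\ \ge\ \frac1{p(M)}\int_0^{p(M)}(1+\log t)\,dt=\log p(M). \tag{4}$$

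Equality holds exactly when $M=\{1,\dots,k\}$ for some $k$.

## 3. Cardinal Mechanisms

Ordinal efficiency forces a common order on the services: no agent receives a service when she prefers one that comes earlier. For a CEEI, this is the order of prices. Many other rules have this property. For example, the planner may let each agent choose among several cutoff vectors that are all ordered in the same way. Our main theorem says that, at fixed usage, offering a single cutoff vector is the worst of these options.

**Theorem 1.** *Suppose that the prior is logit, and let $x$ be incentive compatible and ordinally efficient, with usage $q$. Then*

$$v(x)\ge L(q),$$

*with equality if and only if $x$ is lottery-plus-cutoff.*

The proof is in Appendix A.1, and the idea is as follows. Because of the common order, an agent's payoff depends only on the running maxima $u_k^*=\max_{s\le k}u_s$. For $\alpha\in(0,1)$, we construct a noisy copy $V$ of $u^*$ with two properties. Its conditional mean is $u^*$, and $\alpha V$ is the vector of running maxima in another logit market, whose cumulative shares are $P_k^\alpha$.

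An agent with utilities $V$ could report $u$. Averaging this incentive constraint shows that welfare in the second market is at least $\alpha$ times welfare in the first. We then let $\alpha$ tend to one. The derivative of welfare with respect to mean utilities is the usage, so the limiting inequality involves only $v(x)$ and $q$.

## 4. Ordinal Mechanisms

For ordinal rules, the same quantity is an upper bound.

**Theorem 2.** *Suppose that the prior is logit, and let $x$ be incentive compatible and ordinal, with usage $q$. Then*

$$v(x)\le L(q),$$

*with equality if and only if $x$ is lottery-plus-cutoff.*

The proof is in Appendix A.2. Such a rule is a mixture of procedures that read down the agent's ranking and stop at the first acceptable service, where the acceptable set grows along the way. Under logit, the planner could instead draw a menu from the distribution of the final acceptable set and offer it at the start. This uses the same seats and gives at least as much expected utility. Inequality (4) then favors nested menus.

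### 4.1. Comparing the Two Classes

Now allow several types, with a mechanism consisting of one rule per type. Proofs for this subsection are in Appendix A.3.

**Corollary 1.** *Suppose that each type has its own logit prior, and take any incentive-compatible ordinal mechanism. There are a lottery-plus-cutoff mechanism and a CEEI mechanism, both valid, that give every type the same usage as the original. Every type's welfare weakly rises from the original to the first, and from the first to the second. The second increase is strict for each type whose ratios $q_s/p_s$ take at least three positive values.*

Suppose that the planner's objective depends only on the types' usages and welfares, and is nondecreasing in the latter. Ashlagi and Shi's Boston objective, including its capacity and busing constraints, has this form. Corollary 1 shows that their linear program is optimal among all incentive-compatible ordinal mechanisms, and that some valid cardinal mechanism does at least as well.

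The largest possible gain from intensities is of order $\log n$.

**Proposition 1.** *Under a logit prior, every rule satisfies $v(x)-L(q(x))\le\log n$, in units of $\beta$. For each $n\ge3$, there are logit priors and CEEIs for which this difference is arbitrarily close to $\log(n-1)$.*

**Example (a prior that is not logit).** Three equal groups have utilities $(0,1,-1)$, $(0,-1,1)$, and $(0,7,6)$. Each rule below is incentive compatible and has usage $(11/18,\,1/9,\,5/18)$.

| Rule | Group utilities | Welfare |
|---|---|---|
| Menus $\{1,2\},\{1,3\},\{1\}$ with probabilities $1/6,\ 5/12,\ 5/12$ | $1/6,\ 5/12,\ 11/3$ | $51/36$ |
| Cutoffs $(1,\ 1/6,\ 1/2)$ | $1/6,\ 1/2,\ 19/6$ | $46/36$ |
| CEEI with prices $(0,\ 3,\ 12/5)$ | $1/3,\ 5/12,\ 5/2$ | $39/36$ |

Both comparisons are reversed. The third group has the most at stake and mainly wants to avoid service 1, which it does most often under the inefficient rule.

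## 5. Application: Public School Assignment

Consider a single type of student and schools with capacities $m_s>0$, where $\sum_s m_s\ge1$. There are no priorities. A rule is *feasible* if $q\le m$. It is *nonwasteful* if, almost surely, no student has a positive chance of a school that she likes less than one with $q_s<m_s$.

### 5.1. Three Mechanisms

*Deferred acceptance* (DA) with a single lottery lets students choose in lottery order, so it is lottery-plus-cutoff. Open schools fill at rates proportional to $p_s$. Its usage is therefore

$$q_s^{\mathrm{DA}}=\min\{m_s,\rho p_s\}, \tag{5}$$

where $\rho$ makes these numbers sum to one.

A *Hylland–Zeckhauser equilibrium* is a feasible CEEI in which every school with spare seats has the lowest price.

In the *Boston mechanism*, each student lists all schools before learning her lottery numbers. The numbers may be common to all schools or independent across schools. In round $k$, unassigned students apply to their $k$th listed school, which accepts them permanently, in lottery order, while seats last.

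School $s$ *closes* in the first round $k_s$ in which it rejects a positive mass, with $k_s=\infty$ if there is no such round. Let $b_s$ be its lottery cutoff in that round. An individual applicant in round $k$ is accepted if $k<k_s$, or if $k=k_s$ and her number is below $b_s$. In an *equilibrium*, every utility vector uses only lists that are optimal given the resulting $(k_s,b_s)$.

### 5.2. Welfare Ranking

When there are spare seats, different mechanisms could fill different ones, and Theorem 1 would not compare them. Under logit, all three mechanisms fill the same seats.

**Theorem 3.** *Consider a large market with one logit type, no priorities, and capacities as above.*

*(a) Every feasible, incentive-compatible ordinal rule has welfare at most $v(\mathrm{DA})$.*

*(b) Every feasible, incentive-compatible, ordinally efficient, nonwasteful rule has usage $q^{\mathrm{DA}}$ and welfare at least $v(\mathrm{DA})$. Equality holds only for DA itself.*

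*(c) Part (b) applies to every equilibrium of the Boston mechanism and to every Hylland–Zeckhauser equilibrium. If DA has two different cutoffs below one, all these equilibria have strictly higher welfare than DA.*

The proof is in Appendix A.4. The condition in (c) says that two schools fill at different moments before the last student chooses.

## 6. Discussion

Under logit, formula (2) is both the most that an ordinal rule can achieve and the least that an ordinally efficient rule can achieve, given incentive compatibility and the usage. It depends only on first-choice shares and enrollment. (The quantity $-L(q)$ also appears in information theory, as the channel simulation divergence of Goc and Flamich 2024.)

Theorem 3 bears on counterfactual studies. In a large market with one logit type and no priorities, the sign of the comparison between the Boston mechanism and DA is fixed by the functional form, whatever the estimated parameters.

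The theorem is not a recommendation to adopt the Boston mechanism. It concerns average utility and assumes that all families best respond. With priorities or several types, mechanisms can also move seats between types, and our comparisons then apply only at equal usage. We do not know which cardinal rule is best under logit, or whether the ranking extends to probit or nested-logit priors.

## Appendix A. Omitted Proofs

### A.1. The Lower Bound

**Proof of Theorem 1.** We state three lemmas, deduce the theorem, and then prove the lemmas. The logit density is positive, so "almost surely" and "almost everywhere" agree.

Say that $x$ *respects* a labeling if, almost surely, $x_s(u)>0$ implies $u_s=u_s^*$, where $u_s^*=\max_{j\le s}u_j$. Write $j\rhd s$ if the event $\{u_j>u_s,\ x_s(u)>0\}$ has positive probability. The first lemma is the acyclicity criterion of Bogomolnaia and Moulin (2001), adapted to a continuum.

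**Lemma 2.** *A rule is ordinally efficient if and only if it respects some labeling. In that case, any service $j$ for which $j\rhd s$ never holds can be labeled first.*

Let $h(u)=u\cdot x(u)$. By incentive compatibility, $h(u)=\sup_{u'}u\cdot x(u')$. Hence $h$ is convex, Lipschitz, nondecreasing, and positively homogeneous, and $\nabla h=x$ almost everywhere.

For $z\in(0,\infty)^n$, let $G(z)$ be the expectation of $h(u)$ when the clocks in (1) have rates $z$. Thus $G(p)=v(x)$.

**Lemma 3.** *Let $x$ be incentive compatible and respect the labeling. Then $h(u)=h(u^*)$ for all $u$. Moreover, $G$ is differentiable, $\partial_sG(p)=q_s/p_s$, and $q_s/p_s$ is nonincreasing in $s$.*

For $\alpha\in(0,1]$, put $p_k^{(\alpha)}=P_k^\alpha-P_{k-1}^\alpha$. Let $C=\{w\in\mathbb R^n:w_1\le\dots\le w_n\}$.

**Lemma 4.** *For each $\alpha\in(0,1)$, there is a random vector $V\in C$, defined jointly with $u$, such that:*

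*(i) $\alpha V$ has the law that $u^*$ has under rates $p^{(\alpha)}$;*

*(ii) $\mathbb E[V\mid u]=u^*$;*

*(iii) for each $k\ge2$ and each $u$ in the interior of $C$,*

$$\liminf_{\alpha\uparrow1}\ \frac{\mathbb E\big[(V_k-V_{k-1})\mathbf 1\{V_k=V_n\}\mid u\big]}{1-\alpha}>0 .$$

*The inequality.* Fix a labeling that $x$ respects. Homogeneity, Lemma 3, and (i) give $\mathbb E\,h(V)=G(p^{(\alpha)})/\alpha$. By (ii),

$$\mathbb E[V\cdot x(u)]=\mathbb E[u^*\cdot x(u)]=\mathbb E[u\cdot x(u)]=G(p).$$

Therefore

$$\frac{G(p^{(\alpha)})/\alpha-G(p)}{1-\alpha}=\frac{\mathbb E\,[\,h(V)-V\cdot x(u)\,]}{1-\alpha}. \tag{6}$$

The integrand on the right is nonnegative by incentive compatibility.

The derivative of $\log p_k^{(\alpha)}$ at $\alpha=1$ is the cost $c_k$ in (3). By Lemma 3 and the chain rule, the left side of (6) tends to $v(x)-q\cdot c$ as $\alpha\uparrow1$. Since $q_s/p_s$ is nonincreasing, $q\cdot c=L(q)$. Hence $v(x)\ge L(q)$.

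*The equality case.* Lottery-plus-cutoff attains equality by Lemma 1. Suppose that $x$ is not lottery-plus-cutoff. Let $e^k$ be the indicator vector of $\{k,\dots,n\}$, and put

$$X_k(u)=e^k\cdot x(u),\qquad a_k=h(e^k)=\sup_u X_k(u).$$

Then $1=a_1\ge\dots\ge a_n\ge a_{n+1}:=0$.

Almost everywhere, $X_j$ is the derivative of $h$ in direction $e^j$. So if $X_j=a_j$ almost everywhere on $C$, Fubini's theorem and continuity give

$$h(w+te^j)=h(w)+ta_j\qquad(w\in C,\ t\ge0). \tag{7}$$

For $j=1$, this identity holds for every real $t$.

If (7) held for all $j$, we would have $h(u)=h(u^*)=\sum_k(a_k-a_{k+1})u_k^*$. Then $x=\nabla h$ would be lottery-plus-cutoff with cutoffs $a$. Hence there is a smallest $k\ge2$ such that $X_k<a_k$ on a subset of $C$ of positive measure.

Take $w\in C$ with $w_k=w_n$, so that $w=w_1e^1+\sum_{j=2}^k(w_j-w_{j-1})e^j$. Apply homogeneity to the last term and (7) to the others. This gives

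$$h(w)=w_1+\sum_{j=2}^k a_j(w_j-w_{j-1}).$$

Thus, for almost every $u\in C$ and all such $w$,

$$h(w)-w\cdot x(u)=(a_k-X_k(u))(w_k-w_{k-1}).$$

The right side of (6) is therefore at least

$$\mathbb E\left[\mathbf 1\{u\in C\}\,(a_k-X_k(u))\,\frac{\mathbb E[(V_k-V_{k-1})\mathbf 1\{V_k=V_n\}\mid u]}{1-\alpha}\right].$$

By (iii) and Fatou's lemma, its lower limit is positive. So $v(x)>L(q)$. □

**Proof of Lemma 2.** Suppose that $\rhd$ has a cycle of distinct services. For each arc $j\rhd s$ of the cycle, move a fixed fraction of $x_s(u)$ to $j$ on the event $\{u_j>u_s\}$. Choose the fractions so that the same positive mass moves along every arc. The new rule has the same usage and dominates $x$.

So if $x$ is ordinally efficient, $\rhd$ is acyclic. Then $x$ respects any labeling in which $j\rhd s$ implies $j>s$. A service $j$ for which $j\rhd s$ never holds can be put first in such a labeling.

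Conversely, let $x$ respect a labeling. A lottery that dominates $x(u)$ is obtained by moving probability to better services, and these have larger labels. A different dominating rule therefore has a strictly larger value of $\sum_s s\,q_s$, so its usage differs. □

**Proof of Lemma 3.** On the open set $\{u_s<\max_{j<s}u_j\}$, we have $\partial_sh=x_s=0$ almost everywhere. Since $h$ is Lipschitz, Fubini's theorem and continuity show that raising $u_s$ to $u_s^*$ leaves $h$ unchanged. Doing this for $s=2,\dots,n$ gives $h(u)=h(u^*)$.

Changing $\log z_s$ translates $u_s$ by the same amount. So $G$ is convex as a function of $\log z$. By dominated convergence, its partial derivatives in these coordinates exist and equal the expectations of $\partial_sh=x_s$. Hence $G$ is differentiable and $p_s\partial_sG(p)=q_s$.

Finally, write $T_{s+1}$ as the minimum of independent clocks with rates $p_{s+1}-\delta$ and $\delta$, and transfer the second clock to service $s$. This weakly raises $u_s^*$ and leaves the other running maxima unchanged. So moving rate from $s+1$ to $s$ cannot lower $G$, and $\partial_sG(p)\ge\partial_{s+1}G(p)$. □

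**Proof of Lemma 4.** Let $Y$ be an $\alpha$-stable subordinator independent of $u$ (see Bertoin 1996). This is an increasing, right-continuous process with independent stationary increments and

$$\mathbb E\,e^{-\lambda Y(w)}=e^{-w\lambda^\alpha}.$$

Its jumps form a Poisson process with intensity $\frac{\alpha}{\Gamma(1-\alpha)}y^{-1-\alpha}\,dy\,dw$. Let $R(t)=\inf\{w:Y(w)>t\}$. By scaling, $R(t)$ has the law of $t^\alpha R(1)$. Define

$$T_k^*=\min_{s\le k}T_s,\qquad V_k=\frac{-\log R(T_k^*)-\gamma}{\alpha}.$$

Then $V\in C$.

(i) Take $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. Up to a null set, the event that $R(T_k^*)>w_k$ for all $k$ is the event that $T_s>Y(w_s)$ for all $s$. Its probability is

$$\begin{aligned}
\mathbb E\exp\Big(-\sum_s p_sY(w_s)\Big)
&=\mathbb E\exp\Big(-\sum_k P_k\,[Y(w_k)-Y(w_{k+1})]\Big)\\
&=\exp\Big(-\sum_k P_k^\alpha(w_k-w_{k+1})\Big)
=\exp\Big(-\sum_s p_s^{(\alpha)}w_s\Big).
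\end{aligned}$$

The running minima of independent exponentials with rates $p^{(\alpha)}$ give the same value. Both vectors are nonincreasing, so these probabilities determine their laws.

(ii) By (i), $V_k$ is integrable, with mean $\alpha^{-1}\log P_k^\alpha=\log P_k=\mathbb E u_k^*$. By scaling, $\mathbb E[V_k\mid u]$ equals $-\log T_k^*$ plus a constant, and hence $u_k^*$ plus a constant. Comparing means shows that the last constant is zero.

(iii) Condition on clock values $t_1>\dots>t_n$. Suppose that, at time $w$, the process $Y$ jumps from below $t_n$ to a point $b\in(t_k,t_{k-1})$. There is at most one such jump. Then

$$R(t_n)=\dots=R(t_k)=w,\qquad R(t_{k-1})=w+R'(t_{k-1}-b),$$

where $R'$ is an independent copy of $R$. In particular, $V_k=V_n$ and $V_k-V_{k-1}\ge\log(1+R'(t_{k-1}-b)/w)$.

By the compensation formula for the jumps, the conditional expectation in (iii) is at least

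$$\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\!\!\int_0^\infty \mathbb E[J_\alpha(w,y)]\,y^{-1-\alpha}\,dy\,dw .$$

Here

$$J_\alpha(w,y)=\log\Big(1+\frac{R'(t_{k-1}-Y(w)-y)}{w}\Big)$$

on the event $\{Y(w)<t_n,\ t_k<Y(w)+y<t_{k-1}\}$, and $J_\alpha(w,y)=0$ otherwise.

As $\alpha\uparrow1$, the Laplace transform shows that $Y(w)\to w$ in distribution, and hence $R'(1)\to1$. Consider the nonempty open set of positive $(w,y)$ with $w<t_n$ and $t_k<w+y<t_{k-1}$. On this set, $J_\alpha(w,y)$ converges in distribution to the positive constant $\log(1+(t_{k-1}-w-y)/w)$. Also, $(1-\alpha)\Gamma(1-\alpha)=\Gamma(2-\alpha)\to1$. Fatou's lemma gives (iii). □

### A.2. The Upper Bound

**Proof of Theorem 2.** We show that, for every labeling,

$$v(x)\le q\cdot c. \tag{8}$$

Labeling the services by decreasing $q_s/p_s$ then gives $v(x)\le L(q)$.

By Ashlagi and Shi (2016, Lemma 5), an incentive-compatible ordinal rule has a nondecreasing set function $f$, with $f(\varnothing)=0$ and $f(S)=1$, such that an agent with ranking $s_1,s_2,\dots$ receives $s_k$ with probability

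$$f(\{s_1,\dots,s_k\})-f(\{s_1,\dots,s_{k-1}\}).$$

As in Ma (2023), we pass to stopping rules. For $\theta\in(0,1)$, let $x^\theta$ assign the first $s_k$ with $f(\{s_1,\dots,s_k\})\ge\theta$. Then $x=\int_0^1x^\theta\,d\theta$, so it suffices to prove (8) for each $x^\theta$.

The clocks ring in order of preference. Let $\sigma$ be the assigned service and $\tau=T_\sigma$. Put

$$A_t=\{s:T_s<t\},\qquad M_t=\{s:f(A_t\cup\{s\})\ge\theta\},\qquad \Lambda(t)=\int_0^tp(M_w)\,dw.$$

The set $M_t$ grows with $t$ and is disjoint from $A_t$ for $t\le\tau$. The time $\tau$ is the first at which a clock in $M_t$ rings. Each remaining clock rings at rate $p_s$. So, for bounded predictable processes $H_s$, the compensation formula gives

$$\mathbb E\,H_\sigma(\tau)=\mathbb E\int_0^\tau\sum_{s\in M_t}p_sH_s(t)\,dt. \tag{9}$$

Taking $H_s(t)=e^{-\lambda\Lambda(t)}$ with $\lambda>0$ yields $\mathbb E e^{-\lambda\Lambda(\tau)}=(1-\mathbb E e^{-\lambda\Lambda(\tau)})/\lambda$. Hence $\Lambda(\tau)$ is a standard exponential, and $\mathbb E[-\log\Lambda(\tau)]=\gamma$.

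The choices $H_s(t)=c_s$ and $H_s(t)=\bar c(M_t)$, with $\bar c(\varnothing)=0$, give the same right side in (9). Hence $\mathbb E c_\sigma=\mathbb E\,\bar c(M_\tau)$.

Because $M_t$ grows, $\Lambda(\tau)\le\tau\,p(M_\tau)$. Thus

$$u_\sigma=-\log\tau-\gamma\le\log p(M_\tau)-\log\Lambda(\tau)-\gamma .$$

Taking expectations and using (4),

$$\mathbb E u_\sigma\le\mathbb E\log p(M_\tau)\le\mathbb E\,\bar c(M_\tau)=\mathbb E c_\sigma .$$

This is (8) for $x^\theta$.

If $v(x)=L(q)$, both inequalities are tight for almost every $\theta$. The first forces $M_\tau=M_0$ almost surely, so $x^\theta$ offers the fixed menu $M_0$. The second forces $M_0=\{1,\dots,k\}$ for some $k$. Hence $x$ randomizes over nested menus. The converse is Lemma 1. □

### A.3. Comparing the Two Classes

**Proof of Corollary 1.** Fix a type with usage $q$. Lemma 1 supplies the lottery-plus-cutoff rule, which is valid by Lemma 2. By Theorems 1 and 2, the weak inequalities follow once we find a Pareto-efficient CEEI with usage $q$. We include the standard argument.

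Give an infinite price to each service with $q_s=0$ and delete it. Fix $K>1/\min_sq_s$, and let

$$D=\Big\{w:\sum_sw_s=0,\ \max_sw_s-\min_sw_s\le K\Big\}.$$

For $w\in D$, set $\pi_s=w_s-\min_jw_j$, and let $d(w)$ be the usage of the resulting CEEI. Some service is free, so the budget set varies continuously with $w$. At each $w$, almost every agent has a unique optimum. Hence $d$ is continuous.

By Brouwer's theorem, the map $w\mapsto\mathrm{Proj}_D(w+d(w)-q)$ has a fixed point $w$. This point maximizes $(d(w)-q)\cdot w'$ over $w'\in D$. Since the entries of $d(w)-q$ sum to zero, every service with $d_s(w)>q_s$ must have $\pi_s=K$. But then $d_s(w)\le1/K<q_s$. So there is no such service, and $d(w)=q$.

For Pareto efficiency, consider an agent without ties. If she can afford her favorite service, no other lottery is as good. Otherwise, any unspent budget could be used to move toward her favorite. So she spends exactly one, every equally good lottery costs at least one, and every better lottery costs more. A Pareto improvement would thus raise total spending, which is fixed at $\pi\cdot q$. (The positive prices $(1+\pi_s)/2$ define the same rule.)

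For strictness, almost every agent in a CEEI buys a vertex of her budget set, and a vertex involves at most two services. A lottery-plus-cutoff rule with at least three distinct menus gives a positive mass of agents a chance at three or more services. The rules therefore differ, and Theorem 1 is strict. □

**Proof of Proposition 1.** Put $\eta_s=u_s-\log p_s$. These are independent Gumbel variables with mean zero, and

$$v(x)=\sum_sq_s\log p_s+\mathbb E[\eta\cdot x(u)].$$

At equal usage, only the last term matters. It is at most $\mathbb E\max_s\eta_s=\log n$. For a menu $M$, it equals the entropy of $(p_s/p(M))_{s\in M}$, which is nonnegative. This proves the upper bound.

For the lower bound, set $\pi_1=0$. For $s\ge2$, let $\log(p_s/p_1)=K^2+sK$ and $\pi_s=1+s/K$. Spending the whole budget on $s$, and completing the lottery with service 1, yields

$$u_1+K^2+(\eta_s-\eta_1)/\pi_s .$$

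As $K\to\infty$, the agent's lottery converges almost surely to the service $s\ge2$ with the largest $\eta_s$. By dominated convergence, $\mathbb E[\eta\cdot x(u)]\to\log(n-1)$. Meanwhile, the entropy of every menu tends to zero. □

### A.4. School Assignment

**Proof of Theorem 3.** (a) Let the rule have usage $q\le m$, and let $F$ be the set of schools that maximize $q_s^{\mathrm{DA}}/p_s$. Label $F$ first, by decreasing $q_s/p_s$. Label the other schools by decreasing $q_s^{\mathrm{DA}}/p_s$. Then $v(\mathrm{DA})=q^{\mathrm{DA}}\cdot c$, and (8) gives

$$v(x)-v(\mathrm{DA})\le\sum_s\big(q_s-q_s^{\mathrm{DA}}\big)\big(c_s-\bar c(F)\big).$$

On $F$, the ratio $(q_s-q_s^{\mathrm{DA}})/p_s$ is nonincreasing and $c_s$ is increasing. By Chebyshev's sum inequality with weights $p_s$, these terms have a nonpositive sum. Outside $F$, we have $q_s\le m_s=q_s^{\mathrm{DA}}$ and $c_s>\bar c(F)$, so each term is nonpositive.

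(b) Let $\rho'=\max_sq_s/p_s$. If $q_j<m_j$, nonwastefulness means that $j\rhd s$ never holds. By Lemma 2, school $j$ can be labeled first, and Lemma 3 gives $q_j=\rho'p_j$. Thus $q_s=\min\{m_s,\rho'p_s\}$ for every $s$.

Each coordinate of this vector is nondecreasing in $\rho'$, so only one such vector sums to one. Comparing with (5) gives $q=q^{\mathrm{DA}}$. Theorem 1 and Lemma 1 finish the proof.

(c) In a Hylland–Zeckhauser equilibrium, no student buys a school when she prefers a weakly cheaper one. The rule therefore respects the order of prices and is nonwasteful, so (b) applies. If DA has two different cutoffs below one, it has at least three menus. It then differs from every CEEI, as shown in Appendix A.3.

Now take an equilibrium of the Boston mechanism. Some school never closes. Otherwise all schools would be full, while the positive mass rejected in the last closing round would remain unassigned, contradicting $\sum_sm_s\ge1$. Hence every list yields a lottery in $\Delta$. The induced rule is feasible, and it is incentive compatible because a student can copy anyone's list.

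Label schools by decreasing $k_s$, breaking finite ties by decreasing $b_s$. Consider a student without ties whose optimal list has $s$ in position $k$ and gives her $s$ with positive probability. Then $k\le k_s$. Moreover, no school with closing round at least $k$ appears earlier in her list, since it would have accepted her for sure.

*Step 1: she prefers no school that closes after round $k$ to $s$.* Otherwise, let $i$ be her favorite school with $k_i>k$, and move it to position $k$. On reaching that round, she now receives $i$ for sure. Previously she received either $s$, with positive probability, or a school that closes after round $k$. The change is a strict improvement, a contradiction. Schools with spare seats never close, so the rule is nonwasteful.

*Step 2: she prefers no school $j<s$ to $s$.* Otherwise, $k_j\ge k_s\ge k$ and Step 1 force $k_j=k_s=k$, so $b_j\ge b_s$. Swap $j$ and $s$ in her list. Neither school can be obtained after round $k$. Her lottery numbers at the two schools are either equal, or independent and exchangeable, so we may use the same number in round $k$ for both lists.

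She now receives $j$ whenever she previously received $s$. The only other change is that she may receive $j$ in place of a school from a later round, which by Step 1 is worse than $s$. This is again a strict improvement. Hence the rule respects the labeling, it is ordinally efficient by Lemma 2, and (b) applies.

Finally, suppose that this rule equals DA and that DA has cutoffs $0<a_s<a_j<1$. The two rules have the same function $h$, so no list obtains $s$ or $j$ for sure. Both schools therefore close in round one, and no list gives a chance at both. There are finitely many lists, so for almost every student all optimal lists yield the same lottery. Thus almost no student has a chance at both schools. Under DA, every student who ranks $s$ first and $j$ second does. The rules differ, and the inequality is strict. □
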